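# Minimax Regret of Performance-Constrained Auto-Tuning for Every Threshold Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cost weights of a Model Predictive Controller (MPC) are tuned on hardware, every trial should perform above a threshold, and little performance should be lost in total. Existing general guarantees count the trials needed to approach the best weights reachable with a fixed safety margin. They leave open what the constraint costs in cumulative regret. We determine this cost against the best weights reachable with no margin. Our starting point is that a threshold calibrated on a noisy trial is random. For smoothness $\nu>0$, $d$ weights, $T$ trials and any threshold distribution $\mu$ on a fixed interval, the minimax regret is
$$T\cdot\sup_t\ \mu\big([t,\ t+T^{-\nu/(2\nu+d)}]\big)$$
up to a factor of order $\log^3T$. One algorithm, SEAL, attains this rate for all $\mu$ at once, and it also handles a separate objective and several constraints. Consequently, sublinear regret is possible exactly when $\mu$ has no atoms. When $\mu$ has a bounded density, as under the calibration rule of COAt-MPC with Gaussian noise, safe tuning achieves the optimal Matérn rate of unconstrained Bayesian optimization, up to logarithms.

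## I. Introduction

The performance of an MPC depends on its cost weights in a way that usually has to be measured. In autonomous racing, each measurement is a lap, and poor weights can stop the car. Gassol Puigjaner et al. [1] therefore require every trial to perform above a threshold $\tau$. Their method, COAt-MPC, finds near-optimal weights among those reachable from a safe seed with a margin $\epsilon$.

Their experiments suggest more than their theorem proves. In cumulative regret, the constrained method is close to unconstrained optimization in simulation and better on hardware. This is surprising. To rule out a better region behind a narrow pass, a safe tuner must measure near the boundary of the safe set, where performance is worst. Resolving a pass to accuracy $\epsilon$ takes about $\epsilon^{-2}$ poor trials, and there may be many passes.

One detail of their setup points to a way around this cost. The threshold is a multiple of a *noisy measurement* of the initial lap. A pass is expensive only if its height is close to $\tau$, and a smooth function cannot have many passes at every height.

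We turn this observation into a characterization of the minimax regret. We propose SEAL (Safe Enclosure And eLimination), which measures accurately only where it cannot yet certify that the safe region ends. We bound its regret under every distribution of the threshold, although it is told only the realized value. We then prove a matching lower bound for each distribution. The results need no monotonicity, convexity, margin or lower bound on a gradient, and the seed is a single point.

## II. Related works

Without constraints, cumulative regret in Bayesian optimization is well understood [2]. For Matérn kernels the optimal order is $T^{(\nu+d)/(2\nu+d)}$, up to logarithms [3]–[5]. We use two devices from this literature: the determinant argument behind information-gain bounds [2], and separate models on small cubes [6], [7].

With unknown constraints, SafeOpt [8], StageOpt [9], GoOSE [10], SageMPC [11] and COAt-MPC [1] bound the number of samples needed relative to a set reachable with a fixed margin. Our optimistic and pessimistic sets descend from theirs, and our two stages follow [9].

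Regret bounds have required more structure. Amani et al. [12] keep the margin and assume that the seed set spans an exact or approximate feature space. Losalka and Scarlett [13], [14] give the closest results without a margin. They assume that the constraint is monotone in one variable and that a whole face of the domain is safe, and [14] also assumes a known minimal slope. For linear models, the bounds depend on the geometry of the constraint set [15]. Conditions under which safety forces linear regret appear in [16], [17]. Like [17], our lower bound counts the information available before an action that would be unsafe in another instance.

Perturbing the input to escape a fragile worst case is the idea of smoothed analysis [18]. Our count of difficult thresholds is inspired by Yomdin's quantitative Sard theorem [19]. That theorem counts near-critical values, whereas we also need to count the levels at which safe data fail to predict the region just beyond.

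Earlier positive results thus fix a margin or restrict the constraint. To our knowledge, none attains the unconstrained nonparametric rate against the exact reachable optimum, and none determines the dependence on the threshold distribution.

## III. Problem statement

An MPC with weights $\theta\in D=[0,1]^d$ solves, at each measured state $\hat{\mathbf x}$,
$$\min_{\mathbf u_{0:H}}\sum_{i=0}^{H}l(\mathbf x_i,\mathbf u_i,\theta)\quad\text{s.t.}\quad \mathbf x_0=\hat{\mathbf x},\ \ \mathbf x_{i+1}=\mathbf f(\mathbf x_i,\mathbf u_i),\ \ \mathbf x_i\in\mathcal X,\ \ \mathbf u_i\in\mathcal U .$$
The closed loop defines an unknown objective $f$ and unknown constraint functions $q_1,\dots,q_s$ on $D$. Put $g=\min_i q_i$. In the *performance-constrained model* of [1] there is one function, $f=g=q$.

Trial $n$ selects $\theta_n$ and observes each function there with conditionally $\sigma$-sub-Gaussian noise, where $\sigma>0$. The noises of different functions may be dependent. Given $\tau\in\mathbb R$, we require
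$$g(\theta_n)\ge\tau\qquad\text{for all } n.\tag{1}$$

**Assumption 1 (Initial seed).** The tuner is given a point $\theta_0$ with $g(\theta_0)\ge\tau$.

**Assumption 2 (Smoothness).** For known $\nu,B>0$, all the functions belong to $\mathcal F(\nu,B)$. This is the class of continuous functions $D\to[-1,1]$ that, on every axis-parallel cube of side $h$ in $D$, are uniformly within $Bh^\nu$ of a polynomial of degree at most $p=\lfloor\nu\rfloor$.

After scaling, this class contains the Lipschitz and Hölder balls. It also contains the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) ball used in [1] (Lemma 7).

Fix $\delta\in(0,1/4]$. A tuner is *$\delta$-safe* if (1) holds with probability at least $1-\delta$ whenever both assumptions hold.

**Objective.** Let $\mathcal S(t)$ be the connected component of $\{g\ge t\}$ containing $\theta_0$, and let $f^*(t)=\max_{\mathcal S(t)}f$. For $t>g(\theta_0)$, put $\mathcal S(t)=\emptyset$ and $f^*(t)=-1$. We seek a $\delta$-safe tuner with small regret
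$$R_T(\tau)=\sum_{n=1}^T\big(f^*(\tau)-f(\theta_n)\big)_+ .$$
For a function that is Lipschitz on $D$, each step of the reachability operator in [1] follows a safe segment. Hence $\mathcal S(\tau)$ contains the set reachable from $\theta_0$ in [1], for every margin and every grid.

## IV. Background

### A. Concentration function

Lévy's concentration function of a probability measure $\mu$ on $\mathbb R$ is
$$\omega_\mu(x)=\sup_t\mu([t,t+x]).$$
It satisfies $\omega_\mu(kx)\le\lceil k\rceil\,\omega_\mu(x)$. As $x\to0$, it tends to the largest mass of an atom of $\mu$. If $\mu$ is supported on an interval of length one, then $\omega_\mu(x)\ge x/2$ for $x\le1$.

### B. Local regression

Throughout, $C$ denotes constants that depend only on $d,\nu,B,s,\sigma$. Let $T\ge 2$, and put
$$\epsilon_T=T^{-\nu/(2\nu+d)},\qquad L=\ln(T/\delta),\qquad h=1/\lceil T^{1/(2\nu+d)}\rceil,\qquad \xi=Bh^\nu .$$
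Let $\epsilon$ be the integer power of two in $[\epsilon_TL^3,2\epsilon_TL^3)$. An *accuracy* is an element of $\{1,\frac12,\dots,\epsilon\}$. Divide $D$ into $M=h^{-d}$ closed cubes of side $h$, called *cells*.

On a cell $Q$, let $\varphi:Q\to\mathbb R^r$ list a basis of the polynomials of degree at most $p$. Take it orthonormal for the uniform probability measure, with the constant $1$ as its first element. Then $1\le\|\varphi\|^2\le U$ for some $U=U(d,p)$. For a finite set $A\subset Q$ of *anchors*, define
$$V_A=T^{-2}I+\sum_{a\in A}\varphi(a)\varphi(a)^\top,\qquad \ell_A(\theta)=\big(\varphi(\theta)^\top V_A^{-1}\varphi(\theta)\big)^{1/2}.$$
The continuous function $\ell_A$ plays the role of a posterior standard deviation. It is at most $1$ on $A$.

Call $A$ *greedy* if it is built by repeatedly adding a point at which the current $\ell$ exceeds $1$. Each addition at least doubles $\det V_A$, so $2^{|A|}\le(1+|A|UT^2)^r$. Let $m$ be the largest integer satisfying this inequality in place of $|A|$. Every greedy set then has at most $m\le C\ln T$ points.

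A *basis* of $X\subseteq Q$ is a greedy set $A\subseteq X$ that cannot be extended within $X$. Thus $\ell_A\le1$ on $X$. Finally, put
$$\Lambda=\sqrt{m+2},\qquad N=\big\lceil 8\sigma^2\Lambda^4\ln\big(2(s+1)T^2/\delta\big)\big\rceil .$$

A *batch* at $(a,e)$ consists of $N/e^2$ trials at $a$. To *estimate from $(A,e)$*, take a batch at $(a,e)$ for each $a\in A$ and set
$$\hat f(\theta)=\sum_{a\in A}\varphi(\theta)^\top V_A^{-1}\varphi(a)\,\bar y_a ,$$
where $\bar y_a$ is the batch average for $f$. Define $\hat q_i$ in the same way, and let $\hat g=\min_i\hat q_i$. Batches already taken are reused. Lemma 1 shows that these estimates have error at most $e$ wherever $\ell_A\le\Lambda$.

## V. SEAL

**Intuition.** We add safe anchors wherever $\ell>1$, but we can predict wherever $\ell\le\Lambda$. The prediction therefore extends beyond the explored region. If it shows that the constraint fails before the prediction ends, then further exploration is unnecessary, even though the boundary is only coarsely located. Otherwise we measure more accurately. In each cell, this happens only for thresholds in a few short intervals.

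SEAL stops as soon as it has used $T$ trials. It uses the auxiliary level $\bar\tau=\tau+7\epsilon$. If the condition
$$2\Lambda^2(\xi+2/T)\le\epsilon\le1\tag{2}$$
fails, it plays $\theta_0$ throughout. Otherwise it runs Algorithms 1 and 2 in turn. Note that (2) implies $2\xi\le\epsilon$ and $\ell_\emptyset\ge T>\Lambda$.

**Enclosure.** Each cell has anchors $A_Q$, an accuracy $e_Q$, and an estimate $\hat g_Q$ from $(A_Q,e_Q)$. Its *visible*, *pessimistic* and *optimistic* sets are
$$\begin{aligned}
K_Q&=\{\theta\in Q:\ell_{A_Q}(\theta)\le\Lambda\},\\
\mathcal S^p_Q&=\{\theta\in K_Q:\hat g_Q(\theta)\ge\tau+e_Q\},\\
\mathcal S^o_Q&=(Q\setminus K_Q)\cup\{\theta\in K_Q:\hat g_Q(\theta)\ge\bar\tau-4e_Q\}.
\end{aligned}$$
A point $\theta\in Q$ is

- *excluded* in $Q$ if $\theta\in K_Q$ and $\hat g_Q(\theta)<\bar\tau-e_Q$;
- *enclosed* in $Q$ if it is not excluded and every path in $\mathcal S^o_Q$ that starts at $\theta$ lies in $K_Q$;
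- *unresolved* in $Q$ otherwise.

Let $X_Q\subseteq K_Q$ be the set of enclosed points.

> **Algorithm 1: Enclosure**
>
> Start with $A_Q=\{\theta_0\}\cap Q$ and $e_Q=1$ in every cell. Apply the first applicable rule and update the estimates, until neither rule applies.
>
> 1. **Expand.** If some $\theta\in\mathcal S^p_Q\cap Q'$ has $\ell_{A_{Q'}}(\theta)>1$, add it to $A_{Q'}$. Here $Q'=Q$ is allowed.
> 2. **Refine.** If some $\theta\in X_Q\cap Q'$ is unresolved in $Q'$, halve the larger of $e_Q$ and $e_{Q'}$ (either one in a tie). Do the same with $Q=Q'$ if $\theta=\theta_0\in Q'$ is unresolved in $Q'$.

**Elimination.** The second stage discards suboptimal points. It also replaces the anchors by points of high objective value, so that accurate measurements become cheap. Given estimates from $(A_Q,e)$, define
$$\begin{aligned}
Y^p_Q(v)&=\{\theta\in X_Q:\hat g(\theta)\ge\tau+e,\ \hat f(\theta)\ge v\},\\
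Y^o_Q(v)&=\{\theta\in X_Q:\hat g(\theta)\ge\bar\tau-e,\ \hat f(\theta)\ge v\}.
\end{aligned}$$

> **Algorithm 2: Elimination**
>
> Start with the sets $X_Q,A_Q$ from Algorithm 1, the incumbent $\theta^\dagger=\theta_0$, and its certified value $\underline f=-1$. Ignore cells with $X_Q=\emptyset$. For $\rho=1,\frac12,\dots,\epsilon$:
>
> 1. In each cell, for $e=\rho,\rho/2,\dots$, estimate from $(A_Q,e)$ and choose a basis $A_Q(v)$ of each $Y^p_Q(v-2\rho)$. Keep the first $e$ for which
> $$\ell_{A_Q(v)}\le\Lambda\ \text{ on }Y^o_Q(v)\qquad\text{for all }v\in\rho\mathbb Z\text{ with }v\ge\underline f-3\rho.\tag{3}$$
> 2. Find the largest $v\in\rho\mathbb Z$ for which some $Y^p_Q(v)$ is nonempty. If it exists and $v-\rho>\underline f$, set $\underline f\leftarrow v-\rho$ and choose $\theta^\dagger$ in that set.
> 3. Set $X_Q\leftarrow Y^o_Q(\underline f-3\rho)$ and $A_Q\leftarrow A_Q(\underline f-3\rho)$.
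>
> Play $\theta^\dagger$ in all remaining trials.

All these sets are semialgebraic, so the steps can be carried out by standard algorithms [21].

## VI. Theoretical analysis

Our main result gives a regret bound for each threshold and controls its average under every distribution.

**Theorem 1.** Let Assumption 2 hold. There is a function $\Psi:\mathbb R\to[0,\infty)$, determined by the instance, $T$ and $\delta$, with the following properties.

(a) For every $\tau\le g(\theta_0)$, with probability at least $1-\delta/T$, SEAL satisfies (1) and $R_T(\tau)\le\Psi(\tau)$.

(b) For every probability measure $\mu$ on $\mathbb R$,
$$\int\Psi\,d\mu\ \le\ C\,T\,\big[\epsilon_TL^3+\omega_\mu(\epsilon_TL^3)\big].$$

Safety thus holds at every threshold, and only the regret is averaged. The horizon need not be known. Under restarts with horizons $2,4,8,\dots$, the failure probabilities sum to $\delta$, and the bounds sum to a constant multiple of (b).

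The next result shows that the dependence on $\mu$ is optimal, even for a tuner that knows $\mu$.

**Theorem 2.** Consider the performance-constrained model with independent $\mathcal N(0,\sigma^2)$ noise, and let $B\ge B_0(d,\nu)$. There are $c>0$ and $T_0$, depending only on $d,\nu,\sigma$, such that the following holds. For every $T\ge T_0$ and every probability measure $\mu$ on $[-\frac12,\frac12]$, there is an instance with $q(\theta_0)\ge\frac12$ on which every $\delta$-safe tuner satisfies
$$\int\mathbb E R_T(\tau)\,d\mu(\tau)\ \ge\ c\,T\,\omega_\mu(\epsilon_T).$$

Both proofs are in the Appendix. In the setting of Theorem 2, define
$$R^*_T(\mu)=\inf\,\sup\int\mathbb ER_T(\tau)\,d\mu(\tau).$$
The infimum is over $\delta$-safe tuners. The supremum is over instances whose seed is safe for $\mu$-almost every $\tau$.

**Corollary 1.** For every $\mu$ on $[-\frac12,\frac12]$ and every $T\ge T_0$,
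$$c\,T\,\omega_\mu(\epsilon_T)\ \le\ R^*_T(\mu)\ \le\ C\,T\,\omega_\mu(\epsilon_TL^3)\ \le\ 2CL^3\,T\,\omega_\mu(\epsilon_T).$$
In particular, $R_T^*(\mu)=o(T)$ if and only if $\mu$ has no atoms.

*Proof.* Theorem 1(a) gives $\mathbb ER_T\le\Psi+2\delta$. Now combine the two theorems with the properties of $\omega_\mu$ in Section IV-A. ∎

For example, a uniform threshold on an interval of length $w\le1$ has minimax regret $\min\{T,\ T^{(\nu+d)/(2\nu+d)}/w\}$, up to logarithms. As $w$ grows, this moves from linear regret to the unconstrained rate.

## VII. Implications for the racing setup

The experiments of [1] use the threshold $\tau=\tau_{\rm scale}(q(\theta_0)+\eta)$, where $\tau_{\rm scale}\ge1$ and $\eta$ is the noise of a calibration lap.

**Corollary 2.** Let $q$ lie in the unit ball of a normalized Matérn-$\nu$ RKHS, for any $\nu>0$ and $d\ge1$. Let all noises be independent $\mathcal N(0,\sigma^2)$, and set $\tau$ by this rule. Then SEAL is $\delta$-safe and
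$$\mathbb E\big[R_T(\tau)\,\mathbf 1\{\tau\le q(\theta_0)\}\big]=O\big(T^{\frac{\nu+d}{2\nu+d}}\ln^3(T/\delta)\big),$$
uniformly over the ball.

*Proof.* The law of $\tau$ satisfies $\omega_\mu(x)\le x/(\sqrt{2\pi}\sigma)$. Apply Lemma 7 and Theorem 1. ∎

The indicator expresses Assumption 1. On the same ball, every algorithm has worst-case expected regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ even without a constraint [3, Thm. 2]. The constraint therefore costs at most logarithmic factors.

For comparison, a sample bound $n^\star(\epsilon)$ gives average regret of order $n^\star(\epsilon)+T\epsilon$ if one commits to the recommended weights. The racing setup has $\nu=5/2$ and $d=2$. With the information-gain bound of [4], the theorem of [1] gives $n^\star=\tilde O(\epsilon^{-14/3})$, and hence $\tilde O(T^{14/17})$. No sample bound of order $\epsilon^{-2}$ or larger yields better than $T^{2/3}$ in this way. Corollary 2 gives $\tilde O(T^{9/14})$. This is a comparison of guarantees, and we report no experiments.

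## VIII. Conclusions

The regret of performance-constrained tuning is governed by the probability that the threshold falls in a window of width $T^{-\nu/(2\nu+d)}$. The noise in one calibration trial is enough to remove the safety margin from the benchmark and to recover the unconstrained rate.

SEAL needs valid smoothness and noise bounds, and its constants grow quickly with $d$. The matching lower bound for arbitrary $\mu$ concerns $\mathcal F(\nu,B)$. For the smaller Matérn ball, we claim optimality only in the sense of Section VII. A version suited to a few dozen laps remains to be developed.

## Appendix

### A. Auxiliary lemmas for the proof of Theorem 1

Assume (2). Let $\mathcal G$ be the event that, in every completed batch at $(a,e)$, all averages are within $e/(2\Lambda^2)$ of the true values.

**Lemma 1.** We have $\mathbb P(\mathcal G)\ge1-\delta/T$. On $\mathcal G$, for greedy $A$ and $e\ge\epsilon$, the estimates from $(A,e)$ satisfy $|\hat f-f|\le e$ and $|\hat g-g|\le e$ on $\{\ell_A\le\Lambda\}$.

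*Proof.* The location and length of a batch are fixed when it starts. Conditionally on the past, it therefore fails with probability at most $2(s+1)\exp(-N/(8\sigma^2\Lambda^4))\le\delta/T^2$. There are at most $T$ batches.

Fix $\theta$ with $\ell_A(\theta)\le\Lambda$. Put $x=V_A^{-1}\varphi(\theta)$ and $w_a=\varphi(a)^\top x$. Then
$$\varphi(\theta)=T^{-2}x+\sum_aw_a\varphi(a),\qquad \ell_A(\theta)^2=T^{-2}\|x\|^2+\sum_aw_a^2 .$$
Thus $\|T^{-2}x\|\le\Lambda/T$ and $\sum_a|w_a|\le\sqrt m\,\Lambda\le m+1$. By orthonormality, the polynomial approximating $f$ has a coefficient vector of norm at most $1+\xi\le2$. Using (2),
$$|\hat f(\theta)-f(\theta)|\le\xi+\frac{2\Lambda}T+(m+1)\Big(\xi+\frac e{2\Lambda^2}\Big)\le\frac\epsilon2+\frac e2\le e.$$
The same bound holds for each $q_i$, and hence for their minimum. ∎

The next two lemmas involve neither the noise nor the run of the algorithm. The first says that every point can be joined, with almost no descent, to one of boundedly many points.

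**Lemma 2.** Each cell $Q$ has a subset $Z_Q$ of size at most $b=b(d,p,s)$ with the following property. For every face $F$ of $Q$, including $Q$ itself, every $\theta\in F$ is joined to a point of $Z_Q$ by a path in $F$ on which $g\ge g(\theta)-\epsilon$.

*Proof.* We use two standard facts. A real algebraic subset of $\mathbb R^n$ defined by polynomials of degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components [20]. A semialgebraic set has finitely many components, and any two points of a component are joined within it by a path that is $C^1$ except at finitely many times [21].

Let $\pi_i$ be the polynomial approximating $q_i$ on $Q$, and let $\pi=\min_i\pi_i$. Then $|\pi-g|\le\xi$. Fix a face $F$.

We first bound the number of values that $\pi$ takes at its local maxima on $F$. Such a maximum $x$, of value $t$, lies in the relative interior of some face $F'$. Let $I=\{i:\pi_i(x)=t\}$. No direction along $F'$ strictly increases all $\pi_i$, $i\in I$, to first order. Hence zero is a convex combination of their gradients along $F'$. So, for some $\kappa$, the triple $(x,t,\kappa)$ lies in the algebraic set
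$$x\in\operatorname{aff}F',\qquad\pi_i(x)=t\ \ (i\in I),\qquad\sum_{i\in I}\kappa_i=1,\qquad\sum_{i\in I}\kappa_i\nabla_{F'}\pi_i(x)=0 .$$
Along a differentiable path in this set, $\dot t=\sum_i\kappa_i\nabla\pi_i(x)^\top\dot x=0$. Thus $t$ is constant on each component. Summing over $F'$ and $I$ bounds the number of values in terms of $d,p,s$.

For each such value $t$, put into $Z_Q$ one point from each component of $\{x\in F:\pi(x)\ge t\}$. With squared slack variables, this set is the projection of an algebraic set of bounded degree in bounded dimension. It therefore has boundedly many components. Do this for all faces $F$.

Now let $\theta\in F$, and let $G$ be its component in $\{x\in F:\pi(x)\ge\pi(\theta)\}$. The set $G$ is compact and relatively open in this superlevel set. So a maximizer $x^*$ of $\pi$ on $G$ is a local maximum on $F$. The component of $x^*$ in $\{x\in F:\pi(x)\ge\pi(x^*)\}$ lies in $G$ and contains a point of $Z_Q$. Finally, $G$ is path-connected, and $g\ge g(\theta)-2\xi\ge g(\theta)-\epsilon$ on $G$. ∎

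We add $\theta_0$ to $Z_Q$ whenever $\theta_0\in Q$, and increase $b$ by one. The second lemma says that, for most thresholds, anchors that cover the region just above the threshold also see the region just below it.

**Lemma 3.** Let the sets $\Gamma(t)\subseteq Q$ decrease with $t$ and be empty for $t>1$. For each accuracy $e$, there is a union $E$ of at most $m$ intervals of length $8e$ such that, for all $\tau\notin E$ and all finite $A\subset Q$,
$$\ell_A\le1\text{ on }\Gamma(\tau+2e)\quad\Longrightarrow\quad\ell_A<\Lambda\text{ on }\Gamma(\tau-5e).$$

*Proof.* Start with $A'=\emptyset$, and go through the levels $t\in e\mathbb Z$ downwards from $2$. At level $t$, extend $A'$ greedily within $\Gamma(t)$ until $\ell_{A'}\le1$ there. At most $m$ points are added in total. Let $E$ be the union of the intervals $[t-2e,t+6e]$ over the levels $t$ at which a point is added.

Let $\tau\notin E$, and consider $A'$ after all levels above $\tau+2e$ have been processed. Then $A'\subseteq\Gamma(\tau+2e)$. No point is added at any level in $[\tau-6e,\tau+2e]$, and one of these levels is at most $\tau-5e$. Hence $\ell_{A'}\le1$ on $\Gamma(\tau-5e)$.

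The hypothesis gives $\varphi(a)\varphi(a)^\top\preceq V_A$ for every $a\in A'$. Therefore $V_{A'}\preceq(m+1)V_A$, and so $\ell_A\le\sqrt{m+1}\,\ell_{A'}<\Lambda$ on $\Gamma(\tau-5e)$. ∎

For $z\in Z_Q$, let $\Gamma_{Q,z}(t)$ be the set of points joined to $z$ by a path in $Q\cap\{g\ge t\}$. It is empty if $g(z)<t$. Let $E(Q,\rho,e)$ be the union of the sets from Lemma 3 for the families
$$t\mapsto\Gamma_{Q,z}(t)\cap\{f\ge v\},\qquad z\in Z_Q,\quad v\in\rho\mathbb Z\cap[-1,1].$$
Values $v<-1$ give the same family as $v=-1$, and values $v>1$ give empty sets. So all $v\in\rho\mathbb Z$ are covered. The sets $E(Q,\rho,e)$ do not depend on $\tau$, and
$$\mu\big(E(Q,\rho,e)\big)\le\frac{3bm}{\rho}\,\omega_\mu(8e)\le\frac{24\,bm\,e}{\rho\,\epsilon}\,\omega_\mu(\epsilon).\tag{4}$$

From now on we work on $\mathcal G$. In Algorithm 1, as long as $e_Q\ge\epsilon$, Lemma 1 gives the following facts for $\theta\in Q$.

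- **(F1)** If $\theta\in K_Q$ and $g(\theta)\ge\tau+2e_Q$, then $\theta\in\mathcal S^p_Q$. On $\mathcal S^p_Q$ we have $g\ge\tau$.
- **(F2)** If $g(\theta)\ge\bar\tau-3e_Q$, then $\theta\in\mathcal S^o_Q$. On $\mathcal S^o_Q\cap K_Q$ we have $g\ge\bar\tau-5e_Q$.
- **(F3)** If $g(\theta)\ge\bar\tau$, then $\theta$ is not excluded. On $X_Q$ we have $g\ge\bar\tau-2e_Q$.

**Lemma 4.** Suppose Refine is applied to $(Q,Q',\theta)$, and let $e=\max(e_Q,e_{Q'})$ before halving. Then $e>\epsilon$ and $\tau\in E(Q',1,e)$.

*Proof.* By induction, all accuracies are at least $\epsilon$ before this step. We first find a point $z\in Z_{Q'}\cap K_Q$ with
$$\theta\in\Gamma_{Q',z}(\bar\tau-3e).\tag{5}$$
In the seed case, take $z=\theta_0$. It is an anchor and is not excluded, so $g(\theta_0)\ge\bar\tau-2e$. Otherwise apply Lemma 2 to the face $Q\cap Q'$ of $Q'$. By (F3), the resulting path from $\theta$ to some $z\in Z_{Q'}$ has $g\ge\bar\tau-3e_Q$, which gives (5). By (F2), the path lies in $\mathcal S^o_Q$. Since $\theta$ is enclosed in $Q$, we get $z\in K_Q$.

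Write $\Gamma=\Gamma_{Q',z}$ and $\ell=\ell_{A_{Q'}}$. We claim that
$$\ell\le1\quad\text{on }\Gamma(\tau+2e).\tag{6}$$
If this set is nonempty, (F1) gives $z\in\mathcal S^p_Q$. Since Expand does not apply, $\ell(z)\le1$. Similarly, every point of $\Gamma(\tau+2e)\cap K_{Q'}$ lies in $\mathcal S^p_{Q'}$ and therefore has $\ell\le1$. So the continuous function $\ell$ takes no value in $(1,\Lambda]$ on the connected set $\Gamma(\tau+2e)$. This proves (6).

Since $\theta$ is unresolved in $Q'$, some path in $\mathcal S^o_{Q'}$ from $\theta$ meets $Q'\setminus K_{Q'}$. Let $\theta'$ be its first point with $\ell\ge\Lambda$. Either $\theta'=\theta$, or the path up to $\theta'$ lies in $K_{Q'}$. In both cases, (5) and (F2) give $\theta'\in\Gamma(\bar\tau-5e)$.

If $e=\epsilon$, then $\bar\tau-5e=\tau+2e$, which contradicts (6). So $e>\epsilon$. Moreover $\theta'\in\Gamma(\tau-5e)$, so the implication of Lemma 3 fails. Hence $\tau\in E(Q',1,e)$. ∎

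Let $X^0_Q$ denote the enclosed sets when Algorithm 1 ends.

**Lemma 5.** (a) We have $\mathcal S(\bar\tau)\subseteq\bigcup_QX_Q^0$.

(b) For each $\theta\in X^0_Q$, there is $z\in Z_Q$ with $\theta\in\Gamma_{Q,z}(g(\theta)-\epsilon)$ and $\Gamma_{Q,z}(\bar\tau)\subseteq X^0_Q$.

*Proof.* (a) Let $S=\{g\ge\bar\tau\}$. We may assume that $\theta_0\in S$. No point of $S$ is excluded in any cell. By continuity and (F2), each point of $S\cap Q$ has a convex neighbourhood in $Q$ that lies in $\mathcal S^o_Q$. In this neighbourhood, either all points of $S$ are enclosed or none is. Hence both $S\cap X^0_Q$ and $(S\cap Q)\setminus X^0_Q$ are closed.

Since Refine does not apply, a point of $S$ that is enclosed in one cell is enclosed in every cell containing it. For the same reason, $\theta_0$ is enclosed. Taking unions over the cells splits $S$ into two disjoint closed sets. The component of $\theta_0$ lies in the enclosed one.

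(b) Apply Lemma 2 with $F=Q$. By (F2) and (F3), both the resulting path and $\Gamma_{Q,z}(\bar\tau)$ lie in the path component of $\theta$ in $\mathcal S^o_Q$. This component lies in $K_Q$, and no point of $\Gamma_{Q,z}(\bar\tau)$ is excluded. ∎

**Lemma 6.** In round $\rho$ of Algorithm 2, every trial is safe and has $f\ge f^*(\bar\tau)-22\rho$. If (3) fails at accuracy $e$, then $e\ge4\epsilon$ and $\tau\in E(Q,\rho,e)$. The final incumbent is safe and has $f(\theta^\dagger)\ge f^*(\bar\tau)-5\epsilon$.

*Proof.* We show that the following statements hold at the start of round $\rho$. They hold for $\rho=1$ by construction and (F1).

(i) We have $\ell_{A_Q}\le\Lambda$ on $X_Q$. All anchors and $\theta^\dagger$ are safe, $\underline f\in\rho\mathbb Z$, and $f(\theta^\dagger)\ge\underline f$.

(ii) We have $X^0_Q\cap\{g\ge\bar\tau,\ f\ge\underline f-4\rho\}\subseteq X_Q\subseteq X_Q^0$.

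(iii) Every anchor has $f\ge f^*(\bar\tau)-22\rho$.

By (i) and Lemma 1, the estimates in this round have error at most $e\le\rho$ on $X_Q$, as long as $e\ge\epsilon$.

*The test.* If $e\le2\epsilon$, then $\bar\tau-e\ge\tau+e$. So $Y^o_Q(v)\subseteq Y^p_Q(v-2\rho)$, and (3) holds. In particular, $e$ never falls below $\epsilon$.

Now suppose that $e\ge4\epsilon$ and $\tau\notin E(Q,\rho,e)$. Take $v$ as in (3) and $\theta\in Y^o_Q(v)$. Let $z$ be given by Lemma 5(b), and put
$$\Gamma(t)=\Gamma_{Q,z}(t)\cap\{f\ge v-\rho\}.$$
Since $g(\theta)\ge\bar\tau-2e$ and $f(\theta)\ge v-\rho$, we have $\theta\in\Gamma(\tau-5e)$. Since $\tau+2e\ge\bar\tau$ and $v-\rho\ge\underline f-4\rho$, Lemma 5(b) and (ii) give $\Gamma(\tau+2e)\subseteq X_Q$. The error bounds then give $\Gamma(\tau+2e)\subseteq Y^p_Q(v-2\rho)$, where $\ell_{A_Q(v)}\le1$. By Lemma 3, $\ell_{A_Q(v)}(\theta)<\Lambda$. So (3) holds.

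*The update.* Let $\underline f'\ge\underline f$ be the certified value after step 2. We claim that
$$f^*(\bar\tau)\le\underline f'+5\rho.\tag{7}$$
Suppose not. Then $\mathcal S(\bar\tau)$ is nonempty. By Lemma 5(a) and (ii), a maximizer of $f$ on it lies in some $X_Q$, and hence in $Y^o_Q(\underline f'+4\rho)$. Since $\ell_\emptyset>\Lambda$, the test (3) forces $Y^p_Q(\underline f'+2\rho)$ to be nonempty. Step 2 would then have produced a value of at least $\underline f'+\rho$, a contradiction.

The new anchors lie in $Y^p_Q(\underline f'-5\rho)$. They are therefore safe and satisfy $f\ge\underline f'-6\rho\ge f^*(\bar\tau)-11\rho$. This is (iii) for round $\rho/2$. The rest of (i) follows from (3) and step 2.

For (ii), take a point of $X_Q^0$ with $g\ge\bar\tau$ and $f\ge\underline f'-2\rho$. It lies in the old $X_Q$, and hence in $Y^o_Q(\underline f'-3\rho)$. This completes the induction. The claim about the final incumbent follows from (7) with $\rho=\epsilon$. ∎

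**Proof of Theorem 1.** We have $2\Lambda^2(\xi+2/T)\le C\epsilon_T\ln T$ and $\epsilon\ge\epsilon_T\ln^3T$. So (2) fails only if $T$ is bounded by a constant or $\epsilon>1$. In both cases $\epsilon\ge1/C$, and $\Psi=2T$ suffices.

Now assume (2), and work on $\mathcal G$. Safety follows from Assumption 1, (F1) and Lemma 6. Below, sums over $e$ and $\rho$ run over the accuracies.

In Algorithm 1, a cell uses at most $mN/e^2$ trials at accuracy $e$. By Lemma 4, it moves from $e$ to $e/2$ only if $\tau\in E(Q',1,e)$ for some cell $Q'$ that meets it. Each cell meets at most $3^d$ cells. So this stage uses at most
$$n_0(\tau)=mN\sum_Q\Big(1+3^d\sum_e\frac4{e^2}\,\mathbf 1_{E(Q,1,e)}(\tau)\Big)$$
trials. By Lemma 6, round $\rho$ of Algorithm 2 uses at most
$$n_\rho(\tau)=mN\sum_Q\Big(\frac1{\rho^2}+\sum_e\frac4{e^2}\,\mathbf 1_{E(Q,\rho,e)}(\tau)\Big)$$
trials. Comparing each trial with $f^*(\bar\tau)$ proves (a) with
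$$\Psi(\tau)=T\big[f^*(\tau)-f^*(\tau+7\epsilon)\big]+5T\epsilon+2n_0(\tau)+22\sum_\rho\rho\,n_\rho(\tau).$$

It remains to integrate. The function $f^*$ is nonincreasing with values in $[-1,1]$. For each $y$, the thresholds with $f^*(\tau+7\epsilon)<y\le f^*(\tau)$ lie in an interval of length $7\epsilon$. Integrating over $y\in[-1,1]$ gives
$$\int\big[f^*(\tau)-f^*(\tau+7\epsilon)\big]\,d\mu(\tau)\le14\,\omega_\mu(\epsilon).$$
By (4) and $\sum_e1/e\le2/\epsilon$,
$$\rho\sum_e\frac{\mu(E(Q,\rho,e))}{e^2}\le\frac{48\,bm\,\omega_\mu(\epsilon)}{\epsilon^2}.$$
There are at most $CL$ rounds, and $\sum_\rho1/\rho\le2/\epsilon$. Therefore
$$\int\Psi\,d\mu\le C\big[\epsilon+\omega_\mu(\epsilon)\big]\Big(T+\frac{Mm^2NL}{\epsilon^2}\Big).$$
Finally, $M\le2^dT\epsilon_T^2$, $m\le CL$ and $N\le CL^3$. Since $\epsilon\ge\epsilon_TL^3$, the last fraction is at most $CT$. Since $\epsilon<2\epsilon_TL^3$, part (b) follows. ∎

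### B. Proof of Theorem 2

We build a long, shallow corridor at the most likely height of the threshold. The best weights lie at its far end.

*The corridor.* Let $k=\lceil T^{1/(2\nu+d)}\rceil$, and choose $T_0$ so that $k\ge12$. In this proof, put
$$h=\frac1{2k},\qquad a=\frac{\min(1,\sigma)}{48}\,h^\nu .$$
Choose $t\in[-\frac12,\frac12]$ with $\mu([t,t+a])\ge\omega_\mu(a)/2$.

Take a snake-like path that visits each point of the grid $\{0,\frac1k,\dots,1\}^d$ once. It starts at $\theta_0=0$, moves along grid edges, and has nondecreasing first coordinate $\theta^{(1)}$. List its vertices and edge midpoints in order as $z_1,z_2,\dots$.

Two distinct listed points are at sup-norm distance less than $2h$ only if they are a midpoint and an endpoint of its edge, or the midpoints of two edges with a common endpoint. Hence $\|z_i-z_j\|_\infty\ge2h$ whenever $|i-j|\ge3$.

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Put $\psi_i(\theta)=\psi((\theta-z_i)/h)$. Then $\psi_i\psi_j=0$ for $|i-j|\ge3$, so $\sum_i\psi_i\le3$. Also fix a smooth nonincreasing function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\frac14,1]$. Define
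$$\begin{aligned}
q^{0}(\theta)&=t-a+(\tfrac12-t+a)\,\chi(\theta^{(1)}),\\
q^{j}(\theta)&=q^{0}(\theta)+2a\sum_{i\le j}\psi_i(\theta),\\
q(\theta)&=q^{0}(\theta)+2a\sum_i\psi_i(\theta)+(\tfrac34-t+a)\,\chi(1-\theta^{(1)}).
\end{aligned}$$

*Membership in the class.* These functions take values in $[-1,1]$ and are at least $\frac12$ at the seed. Consider a cube of side $h'$. If $h'\le h$, Taylor's theorem approximates each bump sum by a polynomial of degree $p$, with error of order $a(h'/h)^{p+1}\le h'^\nu$. If $h'>h$, the zero polynomial has error at most $6a\le h'^\nu$. The remaining terms have bounded derivatives of order $p+1$. So all the functions lie in $\mathcal F(\nu,B_0)$ for some $B_0(d,\nu)$.

*The regret.* Fix $\tau\in[t,t+a]$. Along the whole path we have $q\ge t+a$, and at its end $q\ge\frac34$. So $f^*(\tau)\ge\frac34$ for the instance $q$.

Let $J$ be the set of indices $j$ with $z_j^{(1)}\in[\frac13,\frac23]$. Then $|J|\ge k^d/4$. For $j\in J$, put
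$$W_j=\{\theta^{(1)}<\tfrac14\}\cup\Big\{\sum_{i\le j}\psi_i>0\Big\}.$$
Outside $W_j$ we have $q^j=t-a<\tau$. On $W_j$ we have
$$q\le\tfrac12+6a\le\tfrac58,\qquad0\le q-q^j\le2a(\psi_{j+1}+\psi_{j+2}).$$

Let $\mathcal E_j$ be the event that all $T$ trials lie in $W_j$. For a $\delta$-safe tuner, it has probability at least $\frac34$ under $q^j$.

Stop the run when it first selects a point outside $W_j$, before the observation is made. The stopped history determines $\mathcal E_j$. Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence of its law under $q$ from its law under $q^j$. By the chain rule,
$$\sum_{j\in J}\mathrm{KL}_j\le\frac{2a^2}{\sigma^2}\,\mathbb E_q\sum_{n=1}^T\sum_{j\in J}\big(\psi_{j+1}(\theta_n)+\psi_{j+2}(\theta_n)\big)^2\le\frac{24a^2T}{\sigma^2}\le\frac{k^d}{96}.$$
So some $j\in J$ has $\mathrm{KL}_j\le\frac1{24}$. Pinsker's inequality then gives $\mathbb P_q(\mathcal E_j)\ge\frac12$. On $\mathcal E_j$, every trial has regret at least $\frac18$. Hence $\mathbb E_qR_T(\tau)\ge T/16$.

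The instance $q$ is the same for all $\tau\in[t,t+a]$. Integrating gives the lower bound $T\omega_\mu(a)/32$. Since $a$ is at least a constant multiple of $\epsilon_T$, the theorem follows. ∎

### C. Matérn functions

**Lemma 7.** The unit ball of a normalized Matérn-$\nu$ RKHS on $D$ lies in $\mathcal F(\nu,B)$, for some $B$ depending only on $d$ and the kernel.

*Proof.* The spectral density $S$ integrates to one and satisfies $S(\zeta)=O(|\zeta|^{-2\nu-d})$. Every function in the ball has the form
$$q(\theta)=\int\exp(\mathrm i\zeta^\top\theta)\,\alpha(\zeta)S(\zeta)\,d\zeta,\qquad\int|\alpha|^2S\le1 .$$
It is therefore continuous and bounded by one.

Take a cube of side $h$. For $|\zeta|\le1/h$, replace the exponential by its Taylor polynomial of degree $p$ at the centre. For $|\zeta|>1/h$, replace it by zero. The real part of the result is a polynomial of degree at most $p$. By Cauchy–Schwarz, its squared error is at most a constant times
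$$\int_{|\zeta|\le1/h}(h|\zeta|)^{2p+2}S(\zeta)\,d\zeta+\int_{|\zeta|>1/h}S(\zeta)\,d\zeta .$$
This is $O(h^{2\nu})$ because $p+1>\nu$. ∎

## References

[1] A. Gassol Puigjaner, M. Prajapat, A. Carron, A. Krause, and M. N. Zeilinger, "Performance-driven constrained optimal auto-tuner for MPC," arXiv:2503.07127, 2025.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," ICML, 2010.

[3] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," COLT, 2017.

[4] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," AISTATS, 2021.

[5] Z. Li and J. Scarlett, "Gaussian process bandit optimization with few batches," AISTATS, 2022.

[6] D. Janz, D. Burt, and J. González, "Bandit optimisation of functions in the Matérn kernel RKHS," AISTATS, 2020.

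[7] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," AISTATS, 2021.

[8] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," ICML, 2015.

[9] Y. Sui, V. Zhuang, J. Burdick, and Y. Yue, "Stagewise safe Bayesian optimization with Gaussian processes," ICML, 2018.

[10] M. Turchetta, F. Berkenkamp, and A. Krause, "Safe exploration for interactive machine learning," NeurIPS, 2019.

[11] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[12] S. Amani, M. Alizadeh, and C. Thrampoulidis, "Regret bounds for safe Gaussian process bandit optimization," arXiv:2005.01936, 2020.

[13] A. Losalka and J. Scarlett, "Benefits of monotonicity in safe exploration with Gaussian processes," arXiv:2211.01561, 2022.

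[14] A. Losalka and J. Scarlett, "No-regret algorithms for safe Bayesian optimization with monotonicity constraints," AISTATS, 2024.

[15] S. Hutchinson, B. Turan, and M. Alizadeh, "The impact of the geometric properties of the constraint set in safe optimization with bandit feedback," arXiv:2305.00889, 2023.

[16] K. Sridharan and S. W. W. Yoo, "Online learning with unknown constraints," arXiv:2403.04033, 2024.

[17] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[18] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[19] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[20] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

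[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
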